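# Infinite dimensional spaces in which set valued Dini derivatives are never empty

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a real Hausdorff locally convex space and $\overline T$ its extension by one infinite element for each ray. Ginchev defined Dini derivatives as subsets of $\overline T$ and proved that $\overline T$ is compact when $T$ is finite dimensional, so that the derivatives are nonempty. Compactness forces finite dimension, but it is shown that nonemptiness does not. A weaker Hausdorff locally convex topology is constructed on $\ell_1(\mathfrak c)$ in which the positive orthant is closed and the unit sphere is countably compact. Every function into this space has a nonempty Dini derivative, understood as a Kuratowski upper limit. Under the continuum hypothesis, an infinite dimensional barrelled space is constructed in which limits along sequences suffice. No example can be metrizable or contain a pointed closed convex cone with nonempty interior. The results are applied to sufficient optimality conditions for vector problems with arbitrary data.

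**Keywords** Vector optimization · Dini derivatives · Infinite elements · Quasiconvex vector functions · Countable compactness

**Mathematics Subject Classification** 49J52 · 90C46 · 46A50 · 54D20

## 1 Introduction

Let $X_0$ be a convex subset of a real linear space, and let $C\subset Y$ and $K\subset Z$ be closed convex cones in real Hausdorff locally convex spaces (lcs). Ginchev [4] studies the problem

$$\min{}_C f(x),\qquad g(x)\in -K, \tag{1}$$

for functions $f:X_0\to Y$ and $g:X_0\to Z$ which need not be Lipschitz. Their difference quotients can be unbounded, so he extends each image space $T$ to a space $\overline T$ with infinite elements and takes Dini derivatives there (see also [2]). By [4, Theorem 3.1], $\overline T$ is compact when $T$ is finite dimensional. From this he deduces that Dini derivatives are nonempty, and obtains a first-order property of quasiconvex functions, recalled in (2) below.

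We ask how far these consequences reach. The theorem of Riesz suggests that they stop at finite dimension. This is so for metrizable spaces, for spaces with a continuous norm, and for the weak topologies of such spaces (Sect. 3). Our main results show that it is false in general.

* There is an infinite dimensional lcs $T$ such that every sequence in $\overline T$ has a cluster point (Theorem 4.1). Only the usual axioms of set theory are used.
* Under the continuum hypothesis, there is an infinite dimensional lcs $T$ such that every sequence in $\overline T$ has a convergent subsequence (Theorem 5.1). Equivalently, every sequence of nonzero vectors has a subsequence which, after multiplication by positive scalars, converges to a nonzero vector.

Section 6 shows that in these spaces a first-order sufficient condition for (1) holds without any assumption on $f$ and $g$.

In finite dimension $\overline T$ is the cosmic closure of Rockafellar and Wets [14, Chap. 3]. The closest infinite dimensional results known to us impose compactness on the directions of a particular set. They concern locally compact cones [8], asymptotically and recessively compact sets [9, 18], and, recently, cones in normed spaces [3]. A whole space satisfies such a condition only in finite dimension. We know of no earlier infinite dimensional lcs whose space of all rays is countably compact. Theorem 4.1 also contrasts with the Josefson–Nissenzweig theorem [7, 10], by which the unit sphere of an infinite dimensional dual Banach space contains a weak\* null sequence.

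Section 4 adapts to measures the ultrafilter counting by which Novák [11] built countably compact subspaces of $\beta\mathbb N$. Section 5 follows the scheme of adding one limit at a time, familiar from Ostaszewski [12] and Hajnal and Juhász [6]. In both cases the additional task is to keep the limits away from zero, for all linear combinations of the vectors already constructed.

## 2 Infinite elements and Dini derivatives

Let $T$ be an lcs with dual $T^*$. As in [4], each $v\ne0$ determines an infinite element $v_\infty$, which depends only on the ray through $v$. For a cone $W$ put $W_\infty=\{v_\infty\mid v\in W\setminus\{0\}\}$ and $\overline W=W\cup W_\infty$. The space $T$ is an open subspace of $\overline T$. The basic neighbourhoods of $v_\infty$ are the sets $(y+V)\cup V_\infty$, where $y\in T$ and $V$ is an open convex cone containing $v$. Translations and multiplications by nonzero scalars extend to homeomorphisms of $\overline T$.

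**Remark 2.1** Without local convexity the question can degenerate. If $v\neq0$ is annihilated by $T^*$, then by the Hahn–Banach theorem the only open convex cone containing $v$ is $T$. Every net then converges to $v_\infty$.

A direction $u$ is *admissible* at $x^0\in X_0$ if $x^0+tu\in X_0$ for some $t>0$. For $\phi:X_0\to T$ and small $t>0$ put $q(t)=(\phi(x^0+tu)-\phi(x^0))/t$. The derivative in [4] is introduced as a Kuratowski limit, and its elements are handled as limits along sequences. In infinite dimension this gives two notions, and we treat both:

$$\phi^{[1]}_-(x^0,u)=\bigcap_{\delta>0}\operatorname{cl}_{\overline T}\{q(t)\mid 0<t<\delta\},$$

$$\phi^{[1]}_s(x^0,u)=\{y\in\overline T\mid q(t_k)\to y\text{ for some sequence }t_k\to0^+\}.$$

We call them the *Dini derivative* and the *sequential Dini derivative*. A space is *countably compact* if every sequence in it has a cluster point, that is, a convergent subnet.

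**Lemma 2.1** *Let $v\in T$ and $\xi\in T^*$ satisfy $\langle\xi,v\rangle=1$, and let $(x_i)$ be a net in $T$.*

(a) *$x_i\to v_\infty$ if and only if $\langle\xi,x_i\rangle\to+\infty$ and $x_i/\langle\xi,x_i\rangle\to v$.*

(b) *If all $x_i\neq0$, then $(x_i)_\infty\to v_\infty$ if and only if $\lambda_ix_i\to v$ for some numbers $\lambda_i>0$.*

*Proof* For a continuous seminorm $p$, the set
$$V_p=\{x\mid p(x-\langle\xi,x\rangle v)<\langle\xi,x\rangle\}$$
is an open convex cone containing $v$. Its points satisfy $p(x/\langle\xi,x\rangle-v)<1$. The points of $nv+V_p\subset V_p$ also satisfy $\langle\xi,x\rangle>n$. As $p$ and $n$ are arbitrary, this proves both "only if" parts.

Conversely, let $V\ni v$ be an open convex cone and let $y\in T$. In (a) we have $(x_i-y)/\langle\xi,x_i\rangle\to v$, so eventually $x_i\in y+V$. In (b), eventually $x_i\in V$. □

It follows that $x\mapsto x_\infty$ is continuous on $T\setminus\{0\}$, and that $\overline W$ is closed in $\overline T$ for every closed cone $W$.

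**Lemma 2.2** *Let $W$ be a closed cone. Then $\overline W$ is compact, countably compact or sequentially compact if and only if $W_\infty$ has the same property.*

*Proof* The set $W_\infty$ is closed in $\overline W$, which gives one implication. For the other it suffices to consider a net or sequence $(x_i)$ in $W\setminus\{0\}$. Along a subnet (a subsequence in the third case) we have $\lambda_ix_i\to v\in W\setminus\{0\}$ and $1/\lambda_i\to c\in[0,+\infty]$. Then $x_i\to cv$ if $c$ is finite, and $x_i\to v_\infty$ otherwise. □

## 3 Existence of Dini derivatives

Let $W\subset T$ be a closed convex cone. A function $\phi$ is *$W$-quasiconvex at $x^0$* if, whenever $\phi(x^1)-\phi(x^0)\in-W$, the same inclusion holds with $x^1$ replaced by any point of $[x^0,x^1]$. For such functions and finite dimensional $T$, it is observed in [4], after Definition 4.5, that

$$\phi(x^1)-\phi(x^0)\in-W\quad\Longrightarrow\quad\phi_-^{[1]}(x^0,x^1-x^0)\cap(-\overline W)\ne\emptyset. \tag{2}$$

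When $W=T$, every function is $W$-quasiconvex and (2) says that its derivative is nonempty. We characterize the cones for which (2) holds, using the following source of sequences without cluster points.

**Lemma 3.1** *Let $x_1,x_2,\dots$ be nonzero vectors with closed linear span $E$. Suppose that $\Phi\subset T^*$ separates the points of $E$, and that each $\xi\in\Phi$ vanishes on all but finitely many $x_j$. Then the sequence $z_k=\sum_{j=1}^k k^jx_j$ has no cluster point in $\overline T$.*

*Proof* For $\xi\in\Phi$, the function $P_\xi(s)=\sum_j\langle\xi,x_j\rangle s^j$ is a polynomial, and $\langle\xi,z_k\rangle=P_\xi(k)$ for large $k$. No $x_j$ is annihilated by all of $\Phi$, so the degrees of these polynomials are unbounded. This excludes finite cluster points.

Suppose that a subnet tends to $v_\infty$. Then $v\in E$, so $\langle\xi,v\rangle\ne0$ for some $\xi\in\Phi$. By Lemma 2.1, $P_\xi\ne0$, and $P_\eta(k)/P_\xi(k)$ has a finite limit along the subnet for every $\eta\in\Phi$. This is impossible when $\deg P_\eta>\deg P_\xi$. □

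**Theorem 3.1** *For a closed convex cone $W$ in an lcs $T$, the following are equivalent:*

(a) *Implication (2) holds for all $X_0$, all $x^0,x^1\in X_0$, and all $\phi:X_0\to T$ which are $W$-quasiconvex at $x^0$.*

(b) *Every sequence in $W$ has a cluster point in $\overline T$.*

(c) *$\overline W$ is countably compact.*

*The equivalence remains true with $\phi_s^{[1]}$ in* (a)*, convergent subsequences in* (b)*, and sequential compactness in* (c)*.*

*Proof* (c)⇒(a). The quotients $q(1/k)$ lie in $-W$. Each of their cluster points belongs to the intersection in (2).

(a)⇒(b). Given $z_k\in W$, define $\phi:[0,1]\to-W$ by
$$\phi(0)=0,\qquad \phi(t)=-tz_k\quad\text{for }\tfrac1{k+1}<t\le\tfrac1k. \tag{3}$$
This function is $W$-quasiconvex at $0$, and $\phi^{[1]}_-(0,1)$ is the set of cluster points of $(-z_k)$.

(b)⇒(c). Let $x_k\in W\setminus\{0\}$. The sums in Lemma 3.1 belong to $W$. That lemma, with $\Phi=T^*$, therefore shows that some $\xi\in T^*$ is nonzero on infinitely many $x_k$. Keep only these terms, and multiply them by positive numbers so that $|\langle\xi,x_k\rangle|\to\infty$. The cluster point given by (b) is then infinite. By Lemma 2.1 it is also a cluster point of $((x_k)_\infty)$. Now apply Lemma 2.2.

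The same arguments, with limits of subsequences in place of cluster points, prove the last assertion. □

The next theorem rules out the classical spaces. Part (a) is essentially the known description of locally compact cones by compact sections (cf. [8, 9]).

**Theorem 3.2** *Let $W$ be a closed convex cone in an lcs $T$.*

(a) *$\overline W$ is compact if and only if $W$ is locally compact. In particular, $\overline T$ is compact if and only if $\dim T<\infty$.*

(b) *Let $T$ be metrizable, or a Banach space with its weak topology. Then $\overline W$ is countably compact if and only if $W$ is locally compact.*

(c) *Suppose that the points of $T$ are separated by seminorms $p_1,p_2,\dots$ which are continuous for some locally convex topology with dual $T^*$. Then $\overline T$ is countably compact if and only if $\dim T<\infty$.*

*Proof* Let $W$ be locally compact. Then $\{x\in W\mid p(x)\le1\}$ is compact for some continuous seminorm $p$. This set contains no ray, so $p>0$ on $W\setminus\{0\}$. Hence $W_\infty$ is a continuous image of the compact set $\{x\in W\mid p(x)=1\}$. Lemma 2.2 gives all three "if" parts.

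For the converses, consider the property
$$\text{some }\xi_1,\dots,\xi_m\in T^*\text{ have no common zero in }W\setminus\{0\}. \tag{4}$$
If $\overline W$ is compact, then (4) holds, since the relatively open sets $\{v_\infty\mid\langle\xi,v\rangle>0\}$ cover $W_\infty$.

Next let $\overline W$ be countably compact, and let seminorms as in (c) exist, as they do in case (b). Suppose that (4) fails. We can then choose inductively $x_k\in W\setminus\{0\}$ and countable sets $\Phi_k=\{\xi_{k1},\xi_{k2},\dots\}\subset T^*$ with two properties.

$1^0$. The vector $x_k$ is annihilated by all $\xi_{ij}$ with $i,j<k$.

$2^0$. For each $n$ and each rational linear combination $y$ of $x_1,\dots,x_k$, some $\xi\in\Phi_k$ satisfies $|\xi|\le p_n$ and $\langle\xi,y\rangle=p_n(y)$.

The closed span $E$ of the $x_k$ is the same for all locally convex topologies with dual $T^*$. Given $v\in E\setminus\{0\}$, choose $n$ with $p_n(v)>0$, and a rational combination $y$ with $p_n(v-y)<p_n(v)/2$. The functional in $2^0$ satisfies
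$$\langle\xi,v\rangle\ge p_n(v)-2p_n(v-y)>0.$$
Thus Lemma 3.1 applies to $\bigcup_k\Phi_k$ and contradicts countable compactness. So (4) holds. For $W=T$ it means that $\dim T<\infty$, which proves (c).

Finally, by (4) and Lemma 2.1, the set $D=\{x\in W\mid\max_i|\langle\xi_i,x\rangle|\le1\}$ is closed in $\overline W$. In case (a) it is therefore compact. In case (b) it is countably compact, hence compact by metrizability or by the Eberlein–Šmulian theorem. Every point of $W$ has a multiple of $D$ as a neighbourhood in $W$. □

**Remark 3.1** Part (c) applies whenever $T$ contains a pointed closed convex cone $C$ with an interior point $e$. Indeed, the Minkowski functional of $(C-e)\cap(e-C)$ is then a continuous norm.

## 4 A countably compact extension

We write $\mathfrak c$ for the cardinality of $\mathbb R$, and $\omega_1$ for the first uncountable ordinal.

**Theorem 4.1** *The Banach space $\ell_1(\mathfrak c)$ has a Hausdorff locally convex topology $\sigma$, weaker than the norm topology, in which the positive orthant is closed and the sphere $\{x\mid\|x\|=1\}$ is countably compact.*

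*For $T=(\ell_1(\mathfrak c),\sigma)$ the extension $\overline T$ is countably compact. Hence $\phi^{[1]}_-(x^0,u)\ne\emptyset$ for every $\phi:X_0\to T$, every $x^0\in X_0$ and every admissible $u$.*

We shall find $T$ inside $\ell_\infty^*$ with its weak\* topology. Identify $\ell_\infty^*$ with the space of finite signed Radon measures on the Čech–Stone compactification $\beta\mathbb N$. Subsets of $\mathbb N$ correspond, by taking closures, to clopen subsets of $\beta\mathbb N$, and disjoint sets have disjoint closures. For $A\subset\mathbb N$ we write $\mu(A)$ for $\mu(\operatorname{cl}A)$.

The first lemma is a standard disjointification (cf. Rosenthal [15]).

**Lemma 4.1** *Let $\nu_1,\nu_2,\dots$ be pairwise singular probability measures on $\beta\mathbb N$, and let $\varepsilon>0$. There are an infinite set $S\subset\mathbb N$ and pairwise disjoint sets $A_k\subset\mathbb N$, $k\in S$, with $\nu_k(A_k)>1-\varepsilon$.*

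*Proof* Start with $I_0=\mathbb N$. At step $n$, take $m>2^{n+1}/\varepsilon$ indices $i$ from the infinite set $I_{n-1}$. By singularity and regularity, there are pairwise disjoint sets $B_i\subset\mathbb N$ with $\nu_i(B_i)>1-\varepsilon/2$ for these indices.

Each $\nu_k$ gives mass at most $1/m$ to one of the sets $B_i$. So one of the chosen indices, say $k_n$, has the following property: with $U_n=B_{k_n}$, the set
$$I_n=\{k\in I_{n-1}\mid k>k_n,\ \nu_k(U_n)<\varepsilon2^{-n-1}\}$$
is infinite. Now take $S=\{k_1,k_2,\dots\}$ and $A_{k_n}=U_n\setminus\bigcup_{j<n}U_j$. □

**Lemma 4.2** *Let $d_1,d_2,\dots\in\ell_\infty^*$ be pairwise singular and of norm one. Let $\mathcal M$ be a set of at most $\mathfrak c$ probability measures. There is a free ultrafilter $\mathcal U$ on $\mathbb N$ for which the weak\* limits*
$$\nu'=\lim_{\mathcal U}d_k^+,\qquad \nu''=\lim_{\mathcal U}d_k^-$$
*are singular to each other and to every member of $\mathcal M$. Moreover, $\|\nu'-\nu''\|=1$.*

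*Proof* Apply Lemma 4.1 repeatedly to the measures $|d_k|$. We obtain infinite sets $S_1\supset S_2\supset\cdots$ and, for each $n$, pairwise disjoint sets $A_{nk}\subset\mathbb N$, $k\in S_n$, such that
$$|d_k|(A_{nk})>1-1/n.$$
Choose an infinite set $S$ with $S\setminus S_n$ finite for all $n$. There are $2^{\mathfrak c}$ free ultrafilters containing $S$ [13]. For each of them put
$$L_n(\mathcal U)=\bigcap_{B\in\mathcal U}\operatorname{cl}\Big(\bigcup_{k\in B\cap S_n}A_{nk}\Big).$$

Distinct ultrafilters contain disjoint sets. Hence, for fixed $n$, the compact sets $L_n(\mathcal U)$ are pairwise disjoint, and each $\mu\in\mathcal M$ gives positive mass to only countably many of them. After discarding at most $\mathfrak c$ ultrafilters, we can choose $\mathcal U$ such that
$$\mu(L_n(\mathcal U))=0\quad\text{for all }n\text{ and all }\mu\in\mathcal M.$$

The limit $\nu=\nu'+\nu''=\lim_{\mathcal U}|d_k|$ is a probability measure. It gives mass at least $1-1/n$ to each clopen set in the definition of $L_n(\mathcal U)$. These sets are directed downwards, so regularity and compactness give $\nu(L_n(\mathcal U))\ge1-1/n$. Thus $\nu$ is concentrated on $\bigcup_nL_n(\mathcal U)$ and is singular to every $\mu\in\mathcal M$.

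It remains to exclude cancellation. Fix $n$. For $k\in S_n$ choose $h_k\in\ell_\infty$, supported in $A_{nk}$, with $\|h_k\|\le1$ and $\langle h_k,d_k\rangle>1-1/n$. The pointwise sum $h=\sum_{k\in S_n}h_k$ has norm at most one and agrees with $h_k$ on $A_{nk}$. Therefore $\langle h,d_k\rangle>1-2/n$ for $k\in S_n$, and so $\|\nu'-\nu''\|\ge1-2/n$. Letting $n\to\infty$, we get
$$\|\nu'-\nu''\|=1=\|\nu'\|+\|\nu''\|.$$
For positive measures this equality means mutual singularity. □

*Proof of Theorem 4.1* Call $\mathcal M$ a *singular family* if it consists of at most $\mathfrak c$ pairwise singular probability measures. Its norm closed span $[\mathcal M]$ is isometric to $\ell_1(\mathcal M)$, and the positive measures in it correspond to the positive orthant. A *block sequence* in $[\mathcal M]$ is a sequence of norm one vectors with pairwise disjoint supports in the index set $\mathcal M$. Its terms are pairwise singular measures.

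There are at most $\mathfrak c$ block sequences in $[\mathcal M]$. Treat them one after another by transfinite recursion. At each step apply Lemma 4.2 to the family obtained so far, and adjoin the normalizations of those of $\nu',\nu''$ which are nonzero. The family always has at most $\mathfrak c$ members. We arrive at a singular family $\mathcal M'\supset\mathcal M$ such that

$$\text{each block sequence in }[\mathcal M]\text{ has a weak}^*\text{ cluster point of norm one in }[\mathcal M'\setminus\mathcal M]. \tag{5}$$

Let $\mathcal M_0$ consist of $\mathfrak c$ Dirac measures. Put $\mathcal M_{\alpha+1}=\mathcal M_\alpha'$, and take unions at limit ordinals up to and including $\omega_1$. Let $T=[\mathcal M_{\omega_1}]\cong\ell_1(\mathfrak c)$, and let $\sigma$ be the relative weak\* topology. The positive orthant is $\sigma$-closed, because the positive cone of $\ell_\infty^*$ is weak\* closed.

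Let $x_k\in T$ with $\|x_k\|=1$. The union of the supports is countable, so it lies in some $\mathcal M_\alpha$ with $\alpha<\omega_1$. After passing to a subsequence, $x_k$ converges coordinatewise to some $y\in[\mathcal M_\alpha]$. In $\ell_1$ this implies
$$\|x_k-y\|\to c:=1-\|y\|.$$
If $c=0$, then $y$ is a cluster point of norm one.

Let $c>0$. Since $x_k-y$ tends to zero coordinatewise, a further subsequence can be truncated to pairwise disjoint finite supports with errors tending to zero. This gives a block sequence $(d_k)$ in $[\mathcal M_\alpha]$ with $\|x_k-y-cd_k\|\to0$. Let $d\in[\mathcal M_{\alpha+1}\setminus\mathcal M_\alpha]$ be the cluster point of $(d_k)$ provided by (5). Then $y+cd$ is a $\sigma$-cluster point of $(x_k)$. The supports of $y$ and $d$ are disjoint, so $\|y+cd\|=\|y\|+c=1$.

The sphere is therefore countably compact, and so is its continuous image $T_\infty$. Lemma 2.2 completes the proof. □

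**Remark 4.1** A space with a countably compact neighbourhood of zero is finite dimensional. There is no conflict with Theorem 4.1, because $\overline T$ is not regular: every $\sigma$-neighbourhood of zero contains a line, so its closure contains infinite elements. For related non-regularity of infinite dimensional projective spaces, see [1].

**Remark 4.2** This space does not settle the sequential question. We may include in $\mathcal M_0$ the Dirac measures $\delta_k$, $k\in\mathbb N$. Suppose that $\lambda_n\delta_{k_n}\to v$, where $\lambda_n>0$ and $k_1<k_2<\cdots$. Testing on $h\in\ell_\infty$ with $h(k_n)=(-1)^n$ gives $\lambda_n\to0$, and hence $v=0$.

## 5 A sequentially compact extension

**Theorem 5.1** *Assume the continuum hypothesis. There is an infinite dimensional lcs $T$ for which $\overline T$ is sequentially compact. Hence $\phi_s^{[1]}(x^0,u)\neq\emptyset$ for every $\phi:X_0\to T$, every $x^0\in X_0$ and every admissible $u$. The space can be chosen separable, sequentially complete, bornological and barrelled.*

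We construct the space and its functionals together. A *configuration* is a triple $(V,\Phi,\mathcal N)$ consisting of

* a linear space $V$ of countably infinite dimension;
* a countable indexed family $\Phi$ of linear functionals which separates the points of $V$;
* a countable set $\mathcal N$ of sequences in $V$, along each of which every member of $\Phi$ tends to zero.

A configuration $(V',\Phi',\mathcal N')$ *extends* it if $V\subset V'$, $\mathcal N\subset\mathcal N'$, and each member of $\Phi$ is the restriction of the member of $\Phi'$ with the same index. The union of a countable chain of configurations is a configuration.

**Lemma 5.1** *Let $(V,\Phi,\mathcal N)$ be a configuration and $(x_k)$ a sequence in $V\setminus\{0\}$. There are an extension $(V',\Phi',\mathcal N')$, a vector $v\in V'\setminus\{0\}$, a subsequence $(x_{k_n})$ and numbers $\lambda_n>0$ such that $V'=V+\mathbb Rv$ and $(\lambda_nx_{k_n}-v)_n\in\mathcal N'$.*

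*Proof* Let $G$ be the space of all linear functionals on $V$ which tend to zero along each member of $\mathcal N$. Equip it with the seminorms $|\langle\xi,b\rangle|$, for $b$ in a fixed basis of $V$, and $\sup_n|\langle\xi,r_n\rangle|$, for $(r_n)\in\mathcal N$. There are countably many of these. A Cauchy sequence converges pointwise on $V$ and uniformly on each member of $\mathcal N$, so its limit belongs to $G$. Thus $G$ is a Fréchet space containing $\Phi$.

Enumerate $\Phi$ as $\xi_1,\xi_2,\dots$ and put
$$m_j(k)=\max_{1\le i\le j}|\langle\xi_i,x_k\rangle|,\qquad B_j=\{\xi\in G\mid |\langle\xi,x_k\rangle|\le j\,m_j(k)\text{ for all }k\ge j\}.$$
The sets $B_j$ are closed and absolutely convex. There are two cases.

$1^0$. $G=\bigcup_jB_j$. By Baire's theorem some $B_j$ is a neighbourhood of zero, so it absorbs every $\xi_i$. Hence there are constants $c_i$ with
$$|\langle\xi_i,x_k\rangle|\le c_i\,m_j(k)\qquad(k\ge j).$$
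As $\Phi$ separates points, $m_j(k)>0$ for $k\geq j$. Put $y_k=x_k/m_j(k)$ for these $k$, and let $\Phi'=\Phi$.

$2^0$. Some $\xi_0\in G$ belongs to no $B_j$. For each $j$ choose $k_j\ge j$ with $|\langle\xi_0,x_{k_j}\rangle|>j\,m_j(k_j)$. Put $y_j=x_{k_j}/|\langle\xi_0,x_{k_j}\rangle|$. Then $|\langle\xi_0,y_j\rangle|=1$, and $|\langle\xi_i,y_j\rangle|<1/j$ for $1\le i\le j$. Pass to a subsequence along which $k_j$ is strictly increasing, and let $\Phi'$ be $\Phi$ with $\xi_0$ adjoined.

In both cases we have a sequence $(y_n)$ of positive multiples of a subsequence of $(x_k)$. Each member of $\Phi'$ is bounded on it. Moreover, the maximum of $|\langle\xi,y_n\rangle|$ over a fixed finite subfamily of $\Phi'$ equals one. By a diagonal argument we may assume that all the limits
$$a_\xi=\lim_n\langle\xi,y_n\rangle,\qquad \xi\in\Phi',$$
exist. They are not all zero.

If some $v\in V$ satisfies $\langle\xi,v\rangle=a_\xi$ for all $\xi\in\Phi'$, put $V'=V$. Otherwise put $V'=V\oplus\mathbb Rv$ with a new vector $v$, and extend the functionals by $\langle\xi,v\rangle=a_\xi$. They still separate points: if they annihilated $x+cv$ with $x\in V$ and $c\ne0$, then $-x/c\in V$ would realize the values $a_\xi$. In either case $v\ne0$. Adjoin the sequence $(y_n-v)$ to $\mathcal N$. □

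*Proof of Theorem 5.1* We build a chain of configurations $(V_\alpha,\Phi_\alpha,\mathcal N_\alpha)$, $\alpha<\omega_1$. Start with the space of finitely supported sequences, its coordinate functionals, and $\mathcal N_0=\emptyset$. Take unions at limit ordinals.

Each $V_\beta\setminus\{0\}$ contains $\mathfrak c=\omega_1$ sequences. Once $V_\beta$ is defined, list them as $s_{\beta\gamma}$, $\gamma<\omega_1$. Fix in advance a surjection $\alpha\mapsto(\beta(\alpha),\gamma(\alpha))$ of $\omega_1$ onto $\omega_1\times\omega_1$ with $\beta(\alpha)\le\alpha$. Obtain configuration $\alpha+1$ by applying Lemma 5.1 to configuration $\alpha$ and the sequence $s_{\beta(\alpha)\gamma(\alpha)}$.

Let $T=\bigcup_\alpha V_\alpha$. Every functional introduced in the construction has been extended to $T$. Together they define a Hausdorff weak topology $\sigma$, in which all members of all $\mathcal N_\alpha$ tend to zero. Every sequence in $T$ lies in some $V_\beta$. Consequently,

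$$\text{each sequence in }T\setminus\{0\}\text{ has a subsequence with }\lambda_nx_{k_n}\to v\ne0\text{ for some }\lambda_n>0. \tag{6}$$

By Lemmas 2.1 and 2.2, the extension of $(T,\sigma)$ is sequentially compact.

To obtain the remaining properties, let $\tau$ be the finest locally convex topology with the same bounded sets as $\sigma$. It is bornological [16, Chap. II, §8]. We claim that every $\sigma$-null sequence $(r_n)$ has a $\tau$-null subsequence. We may assume that all $r_n\ne0$. By (6), along a subsequence, $\mu_nr_n\to w\ne0$ in $\sigma$ with $\mu_n>0$. A functional which is nonzero on $w$ shows that $\mu_n\to\infty$. Since $(\mu_nr_n)$ is bounded, the claim follows.

The claim shows that (6) also holds for $\tau$, so the extension of $(T,\tau)$ is sequentially compact. It also shows that $V_{\alpha+1}$ lies in the $\tau$-closure of $V_\alpha$. By induction $V_0$ is dense, and $T$ is separable.

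A $\tau$-Cauchy sequence is bounded and has a subsequence converging in $\overline T$. The limit is finite by Lemma 2.1, so $T$ is sequentially complete. Each closed bounded absolutely convex set is therefore the unit ball of a Banach space, and is absorbed by every barrel by Baire's theorem. As $\tau$ is bornological, every barrel is a neighbourhood of zero. □

We do not know whether Theorem 5.1 holds without the continuum hypothesis. In the proof, the hypothesis allows us to treat all sequences while keeping each configuration countable.

## 6 Sufficient conditions

We return to problem (1). Let $K'$ be the positive polar cone of $K$. For $w\in K$ put, as in [4],
$$K[w]=\{z\in Z\mid\langle\eta,z\rangle\ge0\text{ for all }\eta\in K'\text{ with }\langle\eta,w\rangle=0\}.$$
This closed convex cone contains $K$ and $\pm w$. If the interiors are removed from the necessary condition (4) of [4], one gets the stronger condition

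$$\big(f^{[1]}_-(x^0,u)\times g^{[1]}_-(x^0,u)\big)\cap-\big(\overline C\times\overline{K[-g(x^0)]}\big)=\emptyset. \tag{7}$$

For locally Lipschitz data in finite dimension, sufficient conditions of this kind are given in [5].

Call a feasible point $x^0$ a *strict radial minimizer* if, for each admissible $u\ne0$, we have $f(x^0+tu)-f(x^0)\notin-C$ for all small $t>0$ such that $x^0+tu$ is feasible. With $\operatorname{int}C$ in place of $C$, this gives a *radial w-minimizer*.

**Theorem 6.1** *Let $x^0$ be feasible for (1), and let $\overline C$ and $\overline{K[-g(x^0)]}$ be countably compact. If (7) holds for every admissible $u\neq0$, then $x^0$ is a strict radial minimizer.*

*Suppose in addition that $Y$ has a norm whose topology is finer than the given one. Then for each such $u$ there is $a>0$ with*
$$\operatorname{dist}\big(f(x^0+tu)-f(x^0),-C\big)\ge at \tag{8}$$
*for all small $t>0$ such that $x^0+tu$ is feasible.*

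*Both assertions hold for sequential Dini derivatives if the two extended cones are sequentially compact.*

*Proof* Suppose that one of the assertions fails in a direction $u$. Then there are $t_k\to0^+$ such that $x^0+t_ku$ is feasible and
$$\frac{f(x^0+t_ku)-f(x^0)}{t_k}=-c_k+r_k,\qquad c_k\in C,\quad r_k\to0.$$
For the first assertion one has $r_k=0$. A subnet of $(-c_k)$ converges in $-\overline C$. By Lemma 2.1, adding $r_k$ does not change its limit. Thus $f^{[1]}_-(x^0,u)$ meets $-\overline C$.

By feasibility, the corresponding quotients of $g$ lie in $-K[-g(x^0)]$. Hence $g^{[1]}_-(x^0,u)$ meets $-\overline{K[-g(x^0)]}$, which contradicts (7). In the sequential case use subsequences. □

In particular, Theorem 6.1 applies to all closed convex cones, and to arbitrary $f$ and $g$, when $Y$ and $Z$ are the space of Theorem 4.1. One may take the positive orthants of $\ell_1(\mathfrak c)$, and then (8) holds in the $\ell_1$ norm. Under the continuum hypothesis, the space of Theorem 5.1 gives the first assertion for sequential derivatives.

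The compactness hypothesis on the ordering cone cannot be weakened.

**Example 6.1** Let $C\ne Y$ be a closed convex cone such that $\overline C$ is not countably compact. By Theorem 3.1, some sequence $z_k\in C$ has no cluster point in $\overline Y$. If $\operatorname{int}C\neq\emptyset$, translate the sequence by an interior point of $C$.

Take $X_0=[0,1]$, $x^0=0$, $g=0$ and $y\notin-C$. Define $f$ by (3), except that $f(1/k)=y/k$. Then $f^{[1]}_-(0,u)=\{uy\}$ for $u>0$, so (7) holds and both derivatives are nonempty. Nevertheless, $0$ is not a strict radial minimizer. When $\operatorname{int}C\neq\emptyset$, it is not even a radial w-minimizer.

By Theorem 3.2, this failure occurs for every closed convex cone $C\neq Y$ which is not locally compact, when $Y$ is a Banach space with its norm or weak topology. It occurs, in particular, for the positive orthant of $\ell_1(\mathfrak c)$ in both of these topologies.

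**Remark 6.1** The space of Theorem 4.1 can also serve as the domain. Let $S$ be its unit sphere, let $m>0$, and let $f:\ell_1(\mathfrak c)\to\mathbb R\cup\{+\infty\}$ be finite at $x^0$. Then $f(x)\ge f(x^0)+a\|x-x^0\|^m$ holds on a norm neighbourhood of $x^0$, for some $a>0$, if and only if
$$\liminf_{t\to0^+,\ u'\to u\text{ in }(S,\sigma)}\frac{f(x^0+tu')-f(x^0)}{t^m}>0\quad\text{for every }u\in S.$$
Necessity is immediate. If the estimate fails, there are $t_k\to0^+$ and $u_k\in S$ for which the quotient is less than $1/k$. The displayed condition then fails at any cluster point of $(u_k)$ in $S$. Thus the finite dimensional directional criterion for isolated minimizers (see Studniarski [17]) holds in this Banach space when directions are compared in $\sigma$.
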